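# On the Accuracy of Modified Equations for Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattaneo, Klusowski and Shigida showed that Adam with step size $h$ stays within $Ch^2$ of a piecewise ordinary differential equation (ODE) up to a fixed time $T$. Their constant $C$ diverges with $T$, and also as the numerical stability parameter $\varepsilon$ tends to zero. We construct approximating ODEs of every order for mini-batch Adam. For analytic losses the error is exponentially small in $\sqrt\varepsilon/h$, up to times of order $\varepsilon/h$. The bounds are explicit in $h$, $\varepsilon$ and $T$, and examples show that they are optimal up to the values of the constants. For full-batch Adam, under a curvature condition weaker than strong convexity, the order-$r$ ODE has error $O((h/\sqrt\varepsilon)^r)$ uniformly over all times and all $\varepsilon\le1$. The scale $h\asymp\sqrt\varepsilon$ is a true threshold: above it, the second-order ODE can miss Adam by a constant even on a strongly convex quadratic.

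## 1 Introduction

Backward error analysis describes a numerical method by a differential equation whose solutions nearly pass through the iterates (Hairer et al., 2006, Chapter IX). Barrett and Dherin (2021) applied it to gradient descent and read the first correction term as an implicit regularizer. Smith et al. (2021) treated mini-batches, and Ghosh et al. (2023) treated heavy-ball momentum using a separate vector field on each step.

Cattaneo, Klusowski and Shigida (2024), henceforth CKS, carried out this program for Adam. Their Theorem 3.1 gives a piecewise ODE with global error $Ch^2$ on $[0,T]$. It leaves open how far the order and the time horizon can be increased, and how $C$ depends on $\varepsilon$. The authors point out that, when $\varepsilon$ is small, their argument cannot rule out a failure of the approximation at all but very small step sizes.

We address these questions as follows.

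- Theorem 3.2 gives an ODE of any order $r$ for mini-batch Adam, with an explicit bound in which the dimension does not appear. For analytic losses, optimizing over $r$ makes the error exponentially small for a number of steps of order $\varepsilon/h^2$.
- Theorem 3.3 removes the time horizon and the exponential dependence on $1/\sqrt\varepsilon$ for full-batch Adam. It assumes positive curvature only in the coordinates where the gradient is small. Gradient components may cross zero or remain near it.
- Propositions 4.1 and 4.2 give lower bounds. For the usual hyperparameters, the best constant in the theorem of CKS is $\exp(\Theta(T/\sqrt\varepsilon))$, and the failure they could not rule out does occur.

### 1.1 Related Work

**Modified equations for methods with memory.** Cattaneo and Shigida (2025a) prove second-order approximations for general optimizers with decaying memory, and Cattaneo and Shigida (2026) use them to study mini-batch noise in Adam. Feng et al. (2026) derive an ODE of the same order for Adam in zero-sum games. Arbitrary finite orders on a fixed horizon are known for heavy-ball momentum (Cattaneo and Shigida, 2025b; Lyu et al., 2025), whose update is linear in the past gradients. To our knowledge, order two on a fixed horizon is the best previous result for Adam with fixed momentum parameters.

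**Exponentially small errors.** Combining Cauchy estimates with optimal truncation is classical for one-step methods (Benettin and Giorgilli, 1994; Reich, 1999). Hairer (1999) extended it to multistep methods. We use this technique in a setting where the memory is unbounded and nonlinear and the loss changes at every step.

**Long-time behavior.** Bréhier et al. (2024) prove uniform-in-time weak error bounds for modified equations of stochastic gradient descent under strong convexity. Other descriptions of Adam let one or both momentum parameters tend to one (Barakat and Bianchi, 2021; Zhang et al., 2026), or model oscillations at the edge of stability (Regis and Chewi, 2026). Our Lemma D.1 is a variant of the finite-length theorem of Güntürk and Thao (2019) for products of relaxed projections. We need a varying metric and simultaneous coordinate updates, so we prove it in full.

### 1.2 Notation

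The $k$th mini-batch loss is $E_k:\mathbb R^p\to\mathbb R$, and "full-batch" means $E_k\equiv E$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm, and use the same symbols for induced norms. The tensor $\nabla^{q+1}E_k$ is regarded as a vector-valued $q$-linear map. We put $t_n=nh$ and $\sigma=\sqrt\varepsilon$.

**Definition 1.1.** For $\beta,\rho\in(0,1)$ and $0\le k\le n$, let
$$\beta_{n,k}=\frac{(1-\beta)\beta^{n-k}}{1-\beta^{n+1}},\qquad \rho_{n,k}=\frac{(1-\rho)\rho^{n-k}}{1-\rho^{n+1}},\qquad U_n(z_0,\dots,z_n)=\frac{\sum_k\beta_{n,k}z_k}{\sqrt{\sum_k\rho_{n,k}z_k^2+\varepsilon}},$$
where $U_n$ acts on vectors coordinatewise. *Adam* (Kingma and Ba, 2015), with $\varepsilon$ under the root as in CKS, is the iteration
$$\theta^{(n+1)}=\theta^{(n)}-h\,U_n\big(\nabla E_0(\theta^{(0)}),\dots,\nabla E_n(\theta^{(n)})\big).$$

## 2 Accuracy of the Approximation: an Informal Summary

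Let $L$ bound the Hessians. The quantity that governs the approximation is
$$\eta:=hL/\sqrt\varepsilon .$$
For small $\eta$, the error of the ODE at time $t$ is bounded as follows, up to constant factors.

| | order $r$, smooth losses | best order, analytic losses |
|---|---|---|
| mini-batch | $\frac{\sigma}{L}\,\eta^r e^{CLt/\sigma}$ | $\frac\sigma L\, e^{-c/\eta}e^{CLt/\sigma}$ |
| full-batch, condition (3) below | $\eta^r$ | $e^{-c/\eta}$ |

Where a gradient component is of size $\sigma$, Adam multiplies it by about $1/\sigma$. Negative curvature in that coordinate then amplifies errors at rate $L/\sigma$, which explains the first row. Condition (3) excludes this mechanism and allows negative curvature elsewhere.

When $\eta$ is large, a different problem appears. For $\rho>\beta$, the correction term of CKS opposes the decrease of the one-norm of the gradient. Near a zero of a gradient component it overpowers the main term, so the ODE stops at a surface that Adam crosses.

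## 3 Main Results: ODEs of Every Order Approximating Adam

We use one of two regularity assumptions, each required for all $k$.

- $(\mathrm S_r)$: $E_k\in C^{r+1}(\mathbb R^p)$ and $|\nabla^{q+1}E_k|\le L^q\sigma^{1-q}$ for $1\le q\le r$.
- $(\mathrm S_\omega)$: $E_k$ extends holomorphically to $\{|\operatorname{Im}\theta|<\sigma/L\}$, and $|\nabla^2E_k|\le L$ there.

If either holds for $\varepsilon=1$, it holds for all $\varepsilon\le1$ with the same $L$. We also fix a number $K$ such that
$$\sup_{n,\theta}\big|U_n(\nabla E_0(\theta),\dots,\nabla E_n(\theta))\big|\le K.$$
In the full-batch case one can take $K=1$. If $\beta^2<\rho$, the Cauchy–Schwarz inequality gives the familiar bound $|U_n|\le K_0:=((1-\rho)(1-\beta^2/\rho))^{-1/2}$ for all real arguments. For arbitrary $\beta,\rho$, one can take $K=M/\sigma$ if the gradients are bounded by $M$.

**Definition 3.1.** We define vector fields $f_{n,i}$ by recursion on $i$, first for smooth losses. Suppose they are known for $i<r$, and put $F_n^r(\theta,s)=\sum_{i<r}s^if_{n,i}(\theta)$, so that $F_n^0=0$. Given $n$ and $\theta$, determine $Y_0,\dots,Y_{n+1}$ by requiring that $Y_n=\theta$ and that the time-$s$ flow of $F_k^r(\cdot,s)$ takes $Y_k$ to $Y_{k+1}$. The *defect* is
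$$d_n^r(\theta,s)=\frac{Y_{n+1}-\theta}{s}+U_n\big(\nabla E_0(Y_0),\dots,\nabla E_n(Y_n)\big).$$
We let $f_{n,r}(\theta)$ be minus the coefficient of $s^r$ in its Taylor expansion at $s=0$.

Adding $s^rf_{k,r}$ to the fields moves each $Y_k$ by $O(s^{r+1})$ and changes the defect by $s^rf_{n,r}(\theta)+O(s^{r+1})$. Hence, by induction,
$$d_n^r(\theta,s)=O(s^r)\quad\text{for each fixed }n.\tag{1}$$
By the chain rule and the same induction, $f_{n,i}(\theta)$ is a polynomial in the tensors $\nabla^{q+1}E_k(\theta)$ with $1\le q\le i$ and $k\le n$. Its coefficients are analytic functions of the gradients $\nabla E_k(\theta)$. This expression defines $f_{n,i}$ for losses of class $C^{i+1}$.

The *order-$r$ ODE* is
$$\dot{\tilde\theta}(t)=\sum_{i=0}^{r-1}h^if_{n,i}(\tilde\theta(t))\quad\text{for }t\in[t_n,t_{n+1}],\qquad\tilde\theta(0)=\theta^{(0)},\tag{2}$$
with $\tilde\theta$ continuous.

**Theorem 3.2.** *There is $C_0=C_0(\beta,\rho,K)$ such that the following hold for all $n\ge0$.*

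*(i) Under $(\mathrm S_r)$, there are $c,C>0$ depending only on $\beta,\rho,K,r$ such that for $\eta\le c$,*
$$|\tilde\theta(t_n)-\theta^{(n)}|\le C\,\frac\sigma L\,\eta^r\big(e^{C_0Lt_n/\sigma}-1\big).$$

*(ii) Under $(\mathrm S_\omega)$, there are $c,C>0$ depending only on $\beta,\rho,K$ such that for $1\le r\le c/\eta$,*
$$|\tilde\theta(t_n)-\theta^{(n)}|\le\frac\sigma L\,(Cr\eta)^r\big(e^{C_0Lt_n/\sigma}-1\big).$$
*If $\eta\le c$ and $r=\lfloor c/\eta\rfloor$, the error is at most $3(\sigma/L)e^{-c/(2\eta)}$ for all $n\le c/(2C_0\eta^2)$.*

**Theorem 3.3.** *Consider full-batch Adam with $\varepsilon\le1$. Let $E$ be bounded below, with $|\nabla^2E|\le L$ and $|\nabla^3E|\le L^2$. Suppose there are $\lambda\ge0$ and $\mu,\varrho>0$ such that*
$$\nabla^2E(\theta)+\lambda\operatorname{diag}\big(|\nabla_1E(\theta)|,\dots,|\nabla_pE(\theta)|\big)\succeq\mu I\tag{3}$$
*whenever $\theta$ is within distance $\varrho$ of an Adam iterate. Then*
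$$\sup_{n\ge0}|\tilde\theta(t_n)-\theta^{(n)}|\le\begin{cases}C\eta^r&\text{under }(\mathrm S_r),\text{ if }\eta\le c,\\ (Cr\eta)^r&\text{under }(\mathrm S_\omega),\text{ if }1\le r\le c/\eta.\end{cases}$$
*The constants depend only on $p,\beta,\rho,L,\lambda,\mu,\varrho$, on $E(\theta^{(0)})-\inf E$, and in the first case on $r$. In the second case, $r=\lfloor c/\eta\rfloor$ gives the bound $3e^{-c/\eta}$.*

**Remark 3.4.** With $U_n$ and its partial derivatives evaluated at $(\nabla E_k(\theta))_{k\le n}$, the first two fields are
$$f_{n,0}=-U_n,\qquad f_{n,1}=-\tfrac12(\nabla f_{n,0})f_{n,0}+\sum_{k<n}\partial_kU_n\,\nabla^2E_k\sum_{l=k}^{n-1}f_{l,0}.$$
These are the fields in Section 3 of CKS, so for $r=2$ equation (2) is their ODE. Their hypothesis of four bounded derivatives already allows $r=3$ in Theorem 3.2.

**Remark 3.5.** With $\lambda=0$, condition (3) is strong convexity. It also holds, for large $\lambda$, if the principal submatrix of $\nabla^2E$ indexed by $\{j:|\nabla_jE|\le\vartheta\}$ is $\succeq2\mu I$ for some fixed $\vartheta>0$. For instance, the nonconvex loss $\sum_j(\theta_j^2+3\sin^2\theta_j)$ satisfies (3) everywhere.

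*Proof sketch.* The task in Theorem 3.2 is to make (1) uniform in $n$. We split the defect according to the age $N$ of the gradients involved. The part of age $N$ is exponentially small in $N$, and it is holomorphic in the step size on a disc that shrinks slowly enough for the Cauchy estimates to be summed.

For Theorem 3.3 we first show that Adam's velocity has total variation bounded independently of $\varepsilon$. This controls the expanding part of the linearized iteration. A perturbation made at any step is therefore amplified by at most a constant. Full proofs are in the appendix.

## 4 Illustration: Examples Attaining the Bounds

In this section the constants depend only on $\beta,\rho$, and in Proposition 4.1(i) also on $r$. The proofs are in Appendix E.

**Proposition 4.1.** *Let $p=L=1$, $\varepsilon\le1$ and $\eta\le c$.*

*(i) For $r\ge2$ and $0<\alpha\le c\eta^r$, there are losses satisfying $(\mathrm S_r)$ with $K\le C$, and an initial point, such that*
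$$|\tilde\theta(t_n)-\theta^{(n)}|\ge c\sigma\min\{1,\alpha e^{ct_n/\sigma}\}\quad\text{whenever }t_n\ge\sigma.$$
*For $r=2$ and $\alpha=ch^3/\sigma$, their derivatives of orders one to four are bounded by $C$.*

*(ii) There are a full-batch loss satisfying $(\mathrm S_\omega)$ and an initial point such that, for every $r\le c/\eta$, the error at step $\lfloor1/\eta\rfloor$ is at least $\sigma e^{-C/\eta}$.*

Part (i) with $\alpha=c\eta^r$ matches Theorem 3.2(i) until the error reaches order $\sigma$. Part (ii) matches the exponential rate in Theorem 3.2(ii).

Now let $\beta^2<\rho$, fix $T$, and let $\varepsilon\to0$. Take $\alpha=ch^3/\sigma$, and choose $h$ so that $\alpha e^{cT/(2\sigma)}=1$. At step $\lfloor T/h\rfloor$ the error is then at least $c\sigma\ge e^{c'T/\sigma}h^2$. Conversely, Theorem 3.2 bounds the error by $e^{CT/\sigma}h^2$ when $\eta\le c$. When $\eta>c$ the same bound is immediate, because both trajectories have speed $O(\eta)$. So the best constant in the theorem of CKS, taken uniformly over losses with a fixed and sufficiently large derivative bound, is $\exp(\Theta(T/\sqrt\varepsilon))$.

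**Proposition 4.2.** *Let $\rho>\beta$ and $r=2$. There are a strongly convex quadratic $E$ on $\mathbb R^2$ and an initial point, both independent of $h$ and $\varepsilon$, such that*
$$|\tilde\theta(t_n)-\theta^{(n)}|\ge c\quad\text{at }n=\lfloor2/h\rfloor,\quad\text{whenever }C\sqrt\varepsilon\le h\le c.$$

On the same loss, Theorem 3.3 shows that the error tends to zero uniformly in time as $h/\sqrt\varepsilon\to0$.

## 5 Limitations and Future Directions

Our upper bounds require $hL\lesssim\sqrt\varepsilon$, which practical training often violates. Proposition 4.2 shows that this cannot be removed for the second-order ODE, so larger steps call for a different continuous model.

The constants in Theorem 3.3 depend on the dimension, and we do not claim that its power of $\varepsilon$ is optimal. Condition (3) fails at degenerate minima, so manifolds of minimizers are covered only by Theorem 3.2. We do not treat the variant of Adam with $\varepsilon$ outside the square root.

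## Appendix A. Overview

Appendix B deduces Theorem 3.2 from a local error bound, which is proved in Appendix C. Appendix D proves Theorem 3.3, and Appendix E proves the lower bounds.

Unless stated otherwise, we use the variables
$$x=L\theta/\sigma,\qquad\tau=Lt/\sigma,\qquad g_k(x)=\sigma^{-1}\nabla E_k(\sigma x/L).$$
In these variables Adam has $\varepsilon=1$, step size $\eta$ and gradients $g_k$. Definition 3.1 commutes with this rescaling. Assumption $(\mathrm S_r)$ becomes $|D^qg_k|\le1$ for $1\le q\le r$, and $(\mathrm S_\omega)$ becomes $|Dg_k|\le1$ on $\{|\operatorname{Im}x|<1\}$.

The constants $c,C$, and those implicit in $O(\cdot)$, may change between lines. They depend only on the quantities allowed in the statement being proved, and $\eta$ is small in terms of these quantities.

Fix $\gamma\in(\max\{\beta,\sqrt\rho\},1)$ and write $\Delta z_k=z_{k+1}-z_k$. Exchanging the order of summation gives
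$$\sum_{k\le n}\gamma^{n-k}|z_k-z_n|\le\frac1{1-\gamma}\sum_{k<n}\gamma^{n-k}|\Delta z_k|.\tag{4}$$

## Appendix B. Mini-Batch Adam: Local and Global Error Bounds

**Lemma B.1.** *There is $a=a(\beta,\rho)\in(0,1]$ with the following property. Let $z\in\mathbb R^{n+1}$ satisfy $|U_n(z)|\le K$, and put $R=(1+\sum_k\rho_{n,k}z_k^2)^{1/2}$. Then $U_n$ is holomorphic near the polydisc*
$$P(z)=\{\zeta\in\mathbb C^{n+1}:|\zeta_k-z_k|\le aR\gamma^{k-n}\text{ for all }k\},$$
*and on $P(z)$,*
$$|U_n|\le2(K+1),\qquad|\partial_kU_n|\le C\gamma^{n-k}/R,\qquad|\partial_k\partial_lU_n|\le C\gamma^{2n-k-l}/R^2.$$

*Proof.* We have $\beta_{n,k}\le\beta^{n-k}$ and $\rho_{n,k}\le\rho^{n-k}$. For small $a$, every $\zeta$ in the polydisc with doubled radii therefore satisfies
$$\sum_k\beta_{n,k}|\zeta_k-z_k|\le R,\qquad\sum_k\rho_{n,k}|\zeta_k-z_k|^2\le R^2/16.$$
The numerator of $U_n(\zeta)$ has modulus at most $(K+1)R$. By Cauchy–Schwarz, the radicand is within $9R^2/16$ of $R^2$. So $U_n$ is holomorphic and bounded by $2(K+1)$ on the larger polydisc, and Cauchy's estimates give the rest. ∎

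For vectors we apply this lemma in each coordinate. Call a real sequence *slow* if $|\Delta x_k|\le C\eta$. For such a sequence,
$$|g_k(x_k)-g_k(x_n)|\le C\eta(n-k)\le a\gamma^{k-n}.$$
Thus its gradient history $(g_k(x_k))_{k\le n}$ lies in $P\big((g_k(x_n))_{k\le n}\big)$.

For $\delta\le1$, a *$\delta$-trajectory* is a sequence that starts at Adam's initial point and satisfies
$$x_{n+1}=x_n-\eta\,U_n\big(g_0(x_0),\dots,g_n(x_n)\big)+\eta d_n,\qquad|d_n|\le\delta.\tag{5}$$
By Lemma B.1 and induction on $n$, it is slow, with $|\Delta x_n|\le(2K+3)\eta$. The samples $\tilde x_n=\tilde x(n\eta)$ of the ODE solution satisfy the recursion in (5) with $d_n=d_n^r(\tilde x_n,\eta)$.

**Theorem B.2 (local error bound).** *For all $n\ge0$ and $x\in\mathbb R^p$:*

*(i) Under $(\mathrm S_r)$, $|D^qf_{n,i}(x)|\le C$ whenever $q+i\le r$, and $|d_n^r(x,\eta)|\le C\eta^r$ for $\eta\le c$.*

*(ii) Under $(\mathrm S_\omega)$, $|F_n^r(x,\eta)|\le C$ and $|d_n^r(x,\eta)|\le(Cr\eta)^r$ for $1\le r\le c/\eta$.*

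*The constants have the same dependence as in Theorem 3.2.*

In particular, (2) has a unique global solution. We postpone the proof to Appendix C.

*Proof of Theorem 3.2.* Let $\delta$ be the defect bound in Theorem B.2, which is at most one for small $c$. Let $x_n$ be Adam, and put $e_n=\max_{k\le n}|\tilde x_k-x_k|$. Every convex combination of the two sequences is slow, so the derivative bound of Lemma B.1 holds along the segment joining them. Hence
$$e_{n+1}\le(1+C_0\eta)e_n+\eta\delta$$
for some $C_0=C_0(\beta,\rho,K)\ge1$. It follows that $e_n\le\delta(e^{C_0n\eta}-1)$, and multiplying by $\sigma/L$ gives both bounds. For the last assertion, decrease $c$ so that $Cc\le1/e$. Then $(Cr\eta)^r\le e^{1-c/\eta}$ at $r=\lfloor c/\eta\rfloor$. ∎

## Appendix C. Proof of Theorem B.2

Definition 3.1 makes sense for holomorphic maps $g_k$ and small complex $s$. Given $x$, let $U_n^{[N]}$ denote $U_n$ evaluated with $k$th argument $g_k(Y_k)$ if $n-k\le N$, and $g_k(x)$ otherwise.

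**Lemma C.1.** *There are $A,B$ depending only on $\beta,\rho,K$ with the following property. Let $z_k\in\mathbb R^p$ satisfy $|U_n(z_0,\dots,z_n)|\le K$ for all $n$. Let the maps $g_k$ be holomorphic on the complex ball $|x-x_*|<b$, with $|g_k-z_k|\le a$ there. Put $\ell(x)=b-|x-x_*|$. Then, with $0^0=1$,*
$$|f_{n,i}(x)|\le A\big(Bi/\ell(x)\big)^i,\qquad |F_n^r(x,s)|\le4A\quad\text{if }Br|s|\le\ell(x).\tag{6}$$
*Moreover, let $\eta\le b/(4Br)$ and $N_*=\lfloor b/(16A\eta)\rfloor$. At $x=x_*$ and $s=\eta$,*
$$\Big|\frac{Y_{n+1}-x_*}{\eta}+U_n^{[N_*]}\Big|\le2A\,(4Br\eta/b)^r,\tag{7}$$
*and the flows involved in (7) stay within $b/4$ of $x_*$.*

*Proof.* The bound on $f_{n,0}$ holds if $A\ge2(K+1)$. Assume the first bound in (6) for all $i<r$. The second follows, because $\sum_{i<r}(i/r)^i\le4$: the terms are at most $2^{-i}$ for $i\le r/2$, and at most $e^{-(r-i)/2}$ otherwise.

Fix $x$, write $\ell=\ell(x)$, and decompose the defect as
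$$d_n^r(x,s)=F_n^r(x,s)-f_{n,0}(x)+\sum_{N=0}^nT_N(s),\tag{8}$$
where
$$T_0=\frac{Y_{n+1}-x}{s}-F_n^r(x,s),\qquad T_N=U_n^{[N]}-U_n^{[N-1]}\quad(N\ge1).$$

For $N\ge1$, let $s_N=\ell/(Br+4AN)$. If $|x'-x|\le4ANs_N$, then $\ell(x')\ge Brs_N$. So for $|s|<s_N$ all the fields $F_k^r$ are bounded by $4A$ on this ball, and $N$ steps of the flow from $x$ remain inside it. Thus $T_N$ is holomorphic for $|s|<s_N$. It compares two values of $U_n$ whose arguments differ only at age $N$, and by at most $2a$. Lemma B.1 gives $|T_N|\le\Gamma_N:=C_1\gamma^N$, where $C_1=C_1(\beta,\rho,K)$.

For $N=0$, let $s_0=\ell/(Br+128A)$. For $|s|<s_0$, the field is bounded by $4A$ on the ball of radius $128As_0$ about $x$, and one step moves at most $4As_0$. The Schwarz lemma gives
$$|T_0|\le8A\cdot\frac{4As_0}{128As_0}=\frac A4=:\Gamma_0.$$

Choose $A\ge\max\{2(K+1),2C_1/(1-\sqrt\gamma)\}$. Then choose $B$ so that $e^{128A/B}\le2$ and $e^{4A/B}\le\gamma^{-1/2}$. Since $(1+u/r)^r\le e^u$,
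$$\sum_N\Gamma_Ns_N^{-r}\le\Big(\frac{Br}\ell\Big)^r\Big(\frac A4e^{128A/B}+C_1\sum_{N\ge1}\gamma^Ne^{4AN/B}\Big)\le A\Big(\frac{Br}\ell\Big)^r.\tag{9}$$
The first two terms on the right of (8) form a polynomial in $s$ of degree less than $r$. By Cauchy's estimate, $|f_{n,r}(x)|$ is therefore bounded by the left side of (9). This closes the induction and proves (6).

For (7), take $x=x_*$, and let $\Pi_N$ be the Taylor polynomial of $T_N$ of degree $r-1$. By (1) and (8), the vector in (7) equals
$$\sum_{N\le N_*}(T_N-\Pi_N)(\eta)-\sum_{N>N_*}\Pi_N(\eta),$$
where $0\le N\le n$. If $N\le N_*$, then $\eta\le s_N/2$; for $N=0$ this uses $B\ge128A$. The corresponding term is at most $2\Gamma_N(\eta/s_N)^r$. If $N>N_*$, then $\eta/s_N\ge1/4$, and
$$|\Pi_N(\eta)|\le\Gamma_N\sum_{i<r}(\eta/s_N)^i\le2\Gamma_N(4\eta/s_N)^r.$$
Now (9) gives (7). The flows involved move at most $4A\eta N_*\le b/4$. ∎

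*Proof of Theorem B.2(ii).* Fix a real $x_*$, and apply Lemma C.1 with $z_k=g_k(x_*)$ and $b=a$. Since $x_*$ is arbitrary, the fields are bounded by $4A$ on $\mathbb R^p$, so the real sequence $(Y_k)$ is slow. By Lemma B.1, the defect differs from the vector in (7) by at most
$$C\sum_{N>N_*}\gamma^NN\eta\le Ce^{-c/\eta}\le C(r\eta/c)^r.\tag{10}$$
Adding (7) and (10) proves the claim. ∎

*Proof of Theorem B.2(i).* Let $\hat g_k$ be the Taylor polynomial of $g_k$ of degree $r$ at a real point $x_*$. Hats will denote the objects built from the maps $\hat g_k$. Complexifying a real $q$-linear map increases its norm by a factor of at most $2^q$. So $|\hat g_k(x)-g_k(x_*)|\le e^{2|x-x_*|}-1$, and Lemma C.1 applies to $\hat g_k$ with $b=a/4$.

For $q+i\le r$ we have $D^qf_{n,i}(x_*)=D^q\hat f_{n,i}(x_*)$, since both sides are the same expression in the derivatives of $g_k$ of order at most $r$. Cauchy's estimates and (6) bound them by $C$. As $x_*$ is arbitrary, this proves the first assertion. In particular, the fields $F_k^r(\cdot,\eta)$ are uniformly bounded and Lipschitz.

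For real $x$ with $|x-x_*|\le b/2$, Taylor's theorem now gives
$$|f_{k,i}(x)-\hat f_{k,i}(x)|\le C|x-x_*|^{r-i},\qquad|g_k(x)-\hat g_k(x)|\le C|x-x_*|^r.$$
Let $1\le N\le\min\{n,N_*\}$. Along $N$ backward steps of the hatted flow, the two fields differ by at most $C(N\eta)^r$. Since $N\eta\le C$, Grönwall's inequality yields $|Y_{n-N}-\hat Y_{n-N}|\le C(N\eta)^{r+1}$. Hence
$$|g_{n-N}(Y_{n-N})-\hat g_{n-N}(\hat Y_{n-N})|\le C(N\eta)^r.$$
In the same way, $|Y_{n+1}-\hat Y_{n+1}|\le C\eta^{r+1}$.

The true gradient history and the argument of $\hat U_n^{[N_*]}$ both lie in $P\big((g_k(x_*))_k\big)$. Lemma B.1, together with (7) and (10), gives
$$|d_n^r(x_*,\eta)|\le C\eta^r+C\sum_{N\ge1}\gamma^N(N\eta)^r+Ce^{-c/\eta}\le C\eta^r.\qquad∎$$

## Appendix D. Full-Batch Adam: Uniform Stability

**Lemma D.1.** *Let $H_n$ be symmetric $p\times p$ matrices with $\mu I\preceq H_n\preceq I$ and $\sum_n\|\Delta H_n\|\le W$. Let $S_n$ be diagonal with $0\preceq S_n\preceq I$. If $y_{n+1}=y_n-H_nS_ny_n+e_n$ for $0\le n<N$, then*
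$$\sum_{n<N}\|\Delta y_n\|\le\Lambda\Big(\|y_0\|+\sum_{n<N}\|e_n\|\Big),\qquad\Lambda=\Lambda(p,\mu,W).$$

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Let $\Lambda'$ be a constant that works in all smaller dimensions. By superposition we may assume $e_n=0$. Put
$$Q_n=y_n^\top H_n^{-1}y_n\prod_{k<n}(1+\|\Delta H_k\|/\mu)^{-1}.$$
We have $S_nH_nS_n\preceq S_n$ and $H_{n+1}^{-1}\preceq(1+\|\Delta H_n\|/\mu)H_n^{-1}$. Therefore
$$Q_{n+1}\le Q_n-c\,y_n^\top S_ny_n,\qquad c\|y_n\|^2\le Q_n\le C\|y_n\|^2.$$
The indices with $\alpha^2/4<Q_n\le\alpha^2$ form an interval $\mathcal I$. It suffices to prove $\sum_{\mathcal I}\|\Delta y_n\|\le C\alpha$, and then to sum over $\alpha=2^{-i}\sqrt{Q_0}$.

On $\mathcal I$ we have $|y_n|\ge c_1\alpha$ and $\|\Delta y_n\|\le C\alpha$. Also $\sum_{\mathcal I}y_n^\top S_ny_n\le C\alpha^2$. Set
$$M=2+\big(\Lambda'(\sqrt p+1)+1\big)/\mu,\qquad u_0=c_1\alpha M^{-p-1}.$$
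Split $\mathcal I$ greedily into $O(1)$ single indices and $O(1)$ intervals on which $\sum y_n^\top S_ny_n\le u_0^2$. Consider one such interval, starting at $n_0$.

Among the $p+1$ values $u=u_0M^i$ with $0\le i\le p$, there is one for which no $|y_{n_0,j}|$ lies in $(u,Mu]$. Let $J=\{j:|y_{n_0,j}|\le u\}$. This is a proper subset of the coordinates, because $u<c_1\alpha$.

As long as all coordinates outside $J$ have modulus at least $u$,
$$\sum_n\sum_{j\notin J}(S_n)_{jj}|y_{n,j}|\le u_0^2/u\le u.$$
Over these steps, the subvector $y_J$ solves a system of the same form in smaller dimension, with total forcing at most $u$. Its path length is at most $\Lambda'(\sqrt p+1)u$, and so $\sum_n\|(S_ny_n)_J\|\le(M-2)u$. The whole vector thus has path length at most $(M-1)u$ over these steps.

The coordinates outside $J$ started above $Mu$ in modulus, so they still exceed $u$ after these steps. By induction the estimate extends over the whole interval, which contributes at most $Mu\le c_1\alpha$. ∎

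**Theorem D.2 (stability).** *Under the hypotheses of Theorem 3.3, if $\eta,\delta\le c$, then every $\delta$-trajectory stays within $C\delta/\sigma$ of Adam at all steps.*

Multiplying by $\sigma/L$ and taking $\delta$ from Theorem B.2 gives Theorem 3.3.

*Proof.* Rename $\lambda/L$ and $\mu/L$ as $\lambda$ and $\mu$, and assume $\mu\le1$. Put
$$H=Dg,\qquad\hat H=H+\lambda\sigma\operatorname{diag}(|g_j|),\qquad R_j=(1+g_j^2)^{1/2},\qquad\phi_j=g_j/R_j,\qquad \mathcal D=\operatorname{diag}(R_j^{-3}).$$
Then $\|H\|\le1$, both $H$ and $\hat H$ are $C\sigma$-Lipschitz, and (3) reads $\hat H\succeq\mu I$. In this proof, a subscript $n$ on these quantities means evaluation at $x_n$.

Fix $N$. In Steps 1–4 we consider a $\delta$-trajectory with $\hat H_n\succeq\mu I$ for $n\le N$, and with $d_n=0$ for $n\ge m$. No constant depends on $m$ or $N$.

**Step 1: the gradient becomes small.** Lemma B.1, centered at the constant history $g_n$, gives
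$$\Delta x_n=-\eta\phi_n+O(\eta(\eta+\delta)).$$
Let $\mathcal E=L(E-\inf E)/\sigma^2$, so that $\nabla_x\mathcal E=g$, and put $V=\sum_jR_j+\lambda\sigma\mathcal E\ge0$. Then $V(x_0)\le C/\sigma$, and the Hessian of $V$ is bounded. On $\{V\le V(x_0)\}$, both $\sigma g$ and $\nabla V=H\phi+\lambda\sigma g$ are bounded. Also $\phi^\top\nabla V\ge\phi^\top\hat H\phi$.

Fix a small constant $\kappa>0$, and take $\eta,\delta$ small in terms of $\kappa$. While $\|g_n\|>\kappa$, we obtain
$$V_{n+1}\le V_n-\eta\mu\|\phi_n\|^2+C\eta(\eta+\delta)\le V_n-\eta\mu\kappa^2/4.$$
Once $\|g_n\|\le\kappa$, we have $H_n\succeq\mu I/2$, and
$$\|g_{n+1}\|\le\|(I-\eta H_n)g_n\|+C\eta(\kappa^3+\eta+\delta)\le\kappa.$$
Consequently there is $n_*=\lceil C/(\sigma\eta)\rceil$ such that $\|g_n\|\le\kappa$ for $n_*\le n\le N$. Moreover $\hat H_n\preceq CI$ for all $n\le N$.

Let $N'=\min\{N,n_*\}$. Since $\sigma\eta n_*\le C$, the matrices $\hat H_n$ have bounded total variation for $n\le N'$. After rescaling by a constant, Lemma D.1 applies to them with any diagonal matrices $0\preceq S_n\preceq C\eta I$. In Steps 2 and 3 we assume $m\le N'$, and unlabeled sums run over $m\le n<N'$.

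**Step 2: the velocity has bounded variation.** Define
$$u_n=U_n(g_0,\dots,g_n),\qquad v_n=\Delta g_n/\eta,\qquad W_n=\sum_{k<n}\gamma^{n-k}\|\Delta v_k\|,\qquad q_n=\sum_{j=1}^p\frac{v_{n,j}^2}{R_{n,j}^2}.$$
All four are bounded. With $\mathcal V=\sum\|\Delta v_n\|$, we have $\sum W_n\le C(1+\mathcal V)$.

Fix a coordinate $j$. At the constant history $g_{n,j}$ we have $\sum_{k\le n}\partial_kU_n=R_{n,j}^{-3}$. Let $\zeta$ lie on the segment between $(g_{0,j},\dots,g_{n,j})$ and $(g_{1,j},\dots,g_{n+1,j})$. Two applications of (4) give
$$\sum_{k\le n}\gamma^{n-k}|\zeta_k-g_{n,j}|\le C\eta(|v_{n,j}|+W_n).$$
By the second-derivative bound in Lemma B.1,
$$\Big|\sum_{k\le n}\partial_kU_n(\zeta)-R_{n,j}^{-3}\Big|\le C\eta\,\frac{|v_{n,j}|+W_n}{R_{n,j}^2}.\tag{11}$$

Next we claim that $u_{n+1}=U_n(g_1,\dots,g_{n+1})+O(\gamma^n)$. Indeed, $\beta_{n+1,k+1}=(1-\beta_{n+1,0})\beta_{n,k}$, and likewise for $\rho$. Dropping the oldest gradient therefore changes the numerator by $O((n+1)\beta^n)$ and the radicand by $O((n+1)^2\rho^nR_{n,j})$. Both numerators are $O(R_{n,j})$ and both radicands are at least $cR_{n,j}^2$, which proves the claim.

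Integrating along the segment above and using (4) and (11), we get
$$\Delta u_n=\eta\mathcal D_nv_n+O(\eta^2q_n+\eta W_n+\gamma^n).$$
For $n\ge m$ we have $v_n=-H_nu_n+O(\sigma\eta)$. Also $\mathcal D_n(\hat H_n-H_n)=O(\sigma)$. Thus $y_n=\hat H_nu_n$ satisfies
$$y_{n+1}=y_n-\eta\hat H_n\mathcal D_ny_n+O(\eta^2q_n+\eta W_n+\gamma^n+\sigma\eta).$$
Since $\|\Delta v_n\|\le C(\|\Delta y_n\|+\sigma\eta)$, Lemma D.1 gives
$$\mathcal V\le C+C\eta^2\sum q_n+C\eta(1+\mathcal V).\tag{12}$$

Let $\Phi(z,w)$ be a function that, for bounded $w$ and uniformly in $z\in\mathbb R$, is bounded and Lipschitz in $w$. Summation by parts gives
$$\sum\big[\Phi(g_{n+1,j},v_{n,j})-\Phi(g_{n,j},v_{n,j})\big]\le C(1+\mathcal V).\tag{13}$$
For $\Phi=w\arctan z$, each summand is at least $c\eta v_{n,j}^2/R_{n,j}^2$. So $\eta\sum q_n\le C(1+\mathcal V)$, and (12) yields $\mathcal V\le C$ for small $\eta$.

Now take $\Phi=|w|\arctan(wz)$, whose Lipschitz constant in $w$ is at most $(\pi+1)/2$. Each summand in (13) equals $\eta|v_{n,j}|^3/(1+v_{n,j}^2z^2)$ for some $z$ between $g_{n,j}$ and $g_{n+1,j}$. This is nonnegative, and it is at least $c\eta|v_{n,j}|/R_{n,j}^2$ when $|v_{n,j}|R_{n,j}\ge1$. Hence
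$$\eta\sum\frac{|v_{n,j}|}{R_{n,j}^2}\,\mathbf 1\{|v_{n,j}|R_{n,j}\ge1\}\le C.\tag{14}$$

Let $G_n=\sum_{k\le n}\partial_kU_n(g_0,\dots,g_n)$. This is a diagonal matrix, with positive and negative parts $G_n^\pm$. If $|v_{n,j}|R_{n,j}<1$, then the term $C\eta|v_{n,j}|/R_{n,j}^2$ in (11) is at most $R_{n,j}^{-3}$. So (11), (14) and $\sum W_n\le C$ imply
$$\sum\|G_n^-\|\le C.\tag{15}$$

**Step 3: perturbations stay bounded up to $N'$.** Let $\xi_k=0$ for $k<m$, let $\xi_m$ be arbitrary, and for $n\ge m$ let $\xi$ solve the linearized iteration
$$\Delta\xi_n=-\eta\sum_{k\le n}\partial_kU_n(g_0,\dots,g_n)H_k\xi_k.$$
By Lemma B.1 and (4),
$$\Delta\xi_n=-\eta G_nH_n\xi_n+O(\eta Z_n),\qquad Z_n:=\sum_{k<n}\gamma^{n-k}\big(\|\Delta\xi_k\|+\sigma\eta\|\xi_k\|\big).\tag{16}$$
Lemma B.1 also gives $|(G_n)_{jj}|\le C/R_{n,j}$, so $G_n(\hat H_n-H_n)=O(\sigma)$. Therefore $y_n=\hat H_n\xi_n$ satisfies
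$$y_{n+1}=y_n-\eta\hat H_nG_n^+y_n+O\big(\eta Z_n+\eta(\sigma+\|G_n^-\|)\|\xi_n\|\big).$$
Put $\ell_n=\sum_{k<n}\|\Delta\xi_k\|$, so that $\ell_n\ge\|\xi_n\|$. For $m\le n\le N'$, Lemma D.1 gives
$$\ell_n\le C\|\xi_m\|+C\eta\ell_n+C\sum_{k=m}^{n-1}\eta(\sigma+\|G_k^-\|)\ell_k.$$
We absorb the second term on the right. The discrete Grönwall inequality, with (15) and $\sigma\eta n_*\le C$, then shows that $\|\xi_n\|+Z_n\le C\|\xi_m\|$ for $m\le n\le N'$.

**Step 4: perturbations decay after $n_*$.** Let $\max\{m,n_*\}\le n<N$. By Step 1 and (11), $H_n\succeq\mu I/2$ and $G_n=I+O(\kappa^2+\eta)$. So (16) gives
$$\|\xi_{n+1}\|\le(1-\eta\mu/4)\|\xi_n\|+C\eta Z_n,\qquad Z_{n+1}\le(\gamma+C\eta)Z_n+C\eta\|\xi_n\|.$$
For small $\eta$, the quantity $\|\xi_n\|+\sqrt\eta Z_n$ contracts by the factor $1-\eta\mu/8$ at each step. Together with Step 3, this shows that for all $m\le n\le N$,
$$\|\xi_n\|\le C\|\xi_m\|\,(1-\eta\mu/8)^{(n-\max\{m,n_*\})_+}.\tag{17}$$

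**Step 5: introducing the defects one at a time.** Given a $\delta$-trajectory with defects $d_n$, and $s\in[0,N]$, let $x^s$ solve (5) with defects $\min\{1,(s-n)_+\}d_n$. Then $x^0$ is Adam, and $x^N$ agrees with the given trajectory up to step $N$.

For $s\in(m-1,m)$, the derivative $\xi=\partial_sx^s$ solves the linearized iteration with $\xi_m=\eta d_{m-1}$. Suppose that $\max_{n\le N}\|x_n^{s'}-x_n^0\|\le L\varrho/\sigma$ for all $s'\le s$. Then (3) holds along these sequences, and integrating (17) gives
$$\max_{n\le N}\|x_n^s-x_n^0\|\le C\eta\delta\big(n_*+8/(\mu\eta)\big)\le C\delta/\sigma.$$
For small $\delta$ this is at most $L\varrho/(2\sigma)$. By continuity, the supposition holds up to $s=N$. Since $N$ is arbitrary, the theorem follows. ∎

## Appendix E. Proofs of the Lower Bounds

### E.1 Proof of Proposition 4.1

**A perturbation that Adam does not see.** Put $v=2^{-1/2}$, $\ell=\eta v$, $N=\lfloor1/\eta\rfloor$ and $x_0=0$. Let $\psi\ge0$ be $\ell$-periodic with mean one and $\psi(0)=0$, and take $g_k=-1-\alpha\psi$. Adam only samples the gradient where it equals $-1$, so $x_n=n\ell$.

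For (i), take $\psi(x)=\Psi(x/\ell)$, where $\Psi$ is a fixed smooth function vanishing on $[-1/4,1/4]$. For (ii), take $\psi(x)=1-\cos(2\pi x/\ell)$, with $\alpha$ chosen below. We claim that as $\eta\to0$, uniformly in $n$ and in the admissible parameters, the field $F=F_n^r(\cdot,\eta)$ satisfies
$$\sup|F-v|^2=o(\alpha),\qquad\frac1\ell\int_0^\ell(F-v)\,dx=(2^{-3/2}+o(1))\alpha.\tag{18}$$

The derivative $\partial_\alpha F|_{\alpha=0}$ is a linear combination of $\psi,\psi',\dots$ with constant coefficients. Its mean is the coefficient of $\psi$. This coefficient is $2^{-3/2}$, because a constant gradient $-1-\alpha$ gives $F=(1+\alpha)/\sqrt{1+(1+\alpha)^2}$. It remains to bound the linear term and the remainder, which we do by letting $\alpha$ be complex.

In case (i), $f_{n,i}(x)$ depends only on the Taylor polynomial of $g$ of degree $i$ at $x$. For $|\alpha|\le c\eta^i$, this polynomial is within $a$ of $-1$ on the unit disc about $x$. So $|f_{n,i}(x)|\le C$ for such $\alpha$, by Lemma C.1. For $i<r$ and $\alpha\le c\eta^r$, Cauchy's estimates show that $\eta^if_{n,i}$ has linear term $O(\alpha)$ and remainder $O(\alpha^2\eta^{-i})=O(\alpha\eta)$. This proves (18). The bound $\alpha\le c\eta^r$ also ensures $(\mathrm S_r)$.

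In case (ii), let $\alpha_0=e^{-C_1/\eta}$ with $C_1$ large. For $|\alpha|\le\alpha_0$ we have $|g+1|\le a$ and $|g'|\le1$ on $\{|\operatorname{Im}x|<1\}$. By (6), $|F|\le4A$ on the real line for $r\le c/\eta$. Take $\alpha=\alpha_0^3$. The linear term is then $O(\alpha_0^2)$ and the remainder is $O(\alpha_0^4)$, so (18) holds again.

By (18), the ODE crosses one period in time
$$\int_0^\ell\frac{dx}{F}=\eta\big(1-(\tfrac12+o(1))\alpha\big).$$
In each step it therefore advances by $\ell\big(1+(\tfrac12+o(1))\alpha\big)$. With $\bar x=x_N=N\ell$, we obtain
$$\alpha/4\le\tilde x_N-\bar x\le\alpha/2.$$
This proves (ii).

**Amplification.** For (i), replace $\psi$ by zero on $[\bar x,\infty)$. The function stays smooth, and the first $N$ steps are unaffected because $\alpha/2<\ell/4$. Let $S(x)=\sigma^{-1}\sin(\sigma(x-\bar x))$, and redefine
$$g_N=\sum_{i=1}^N\beta^i-S,\qquad g_k=-S\quad(k>N).$$
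Assumption $(\mathrm S_r)$ still holds. For $k\le n$ we have $|g_k(x)|\le|g_n(x)|+C$, and $\rho_{n,n}\ge1-\rho$, so $K\le C$.

The constant in $g_N$ cancels the accumulated momentum, so Adam stays at $\bar x$ from step $N$ on. Also $f_{n,i}(\bar x)=0$ for all $n\ge N$, by induction on $i$. Indeed, if the lower coefficients vanish, then $Y_k=\bar x$ for $N\le k\le n+1$ in Definition 3.1. For small $s$ we also have $g_k(Y_k)=-1$ for $k<N$, so the defect vanishes identically.

Let $n\ge N$ and $0\le x-\bar x\le1$. The formula $f_{n,0}=-U_n$ gives $f_{n,0}(x)\ge c(x-\bar x)$, and Theorem B.2(i) gives $|f_{n,i}(x)|\le C(x-\bar x)$ for $i<r$. Hence $F_n^r(x,\eta)\ge c(x-\bar x)$, and
$$\tilde x(\tau)-\bar x\ge\min\{1,\tfrac\alpha4e^{c(\tau-1)}\}\quad\text{for }\tau\ge1.$$
This is the claimed lower bound.

In the original variables, the gradients are constants plus either $-\sin(\theta-\sigma\bar x)$ or the truncated function $-\sigma\alpha\Psi(\sqrt2\,\theta/h)$. For $\alpha=ch^3/\sigma$, they and their first three derivatives are bounded by $C$. ∎

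### E.2 Proof of Proposition 4.2

We use the original variables. Let $\omega=K_0+2$ and
$$E(\theta)=\tfrac12(\theta_1+\omega\theta_2)^2+\tfrac12\theta_2^2.$$
The gradient components are $G_1=\theta_1+\omega\theta_2$ and $G_2=\omega G_1+\theta_2$. Start from the point where $G_1=1$ and $\theta_2=Z$, with $Z$ a large constant.

**Adam crosses $G_1=0$.** Each coordinate moves by at most $K_0h$ per step. For large $Z$, we therefore have $1\le G_2\le C$ up to time 2. Since $G_2$ changes by $O(h)$ per step and $\varepsilon\le h^2$, the second coordinate of $U_n$ is $1+O(h)$. So $G_1$ decreases by at least $h(\omega-K_0-O(h))\ge h$ per step, and $G_1\le-1/2$ at step $\lfloor2/h\rfloor$.

**The ODE does not cross it.** In the full-batch case, the formulas in Remark 3.4 reduce to the following (see also CKS, Remark 3.2):
$$\dot\theta_j=-\phi_j-h\chi_n(G_j)w_j,\qquad\phi_j=\frac{G_j}{\sqrt{G_j^2+\varepsilon}},\qquad w=(\nabla^2E)\phi,$$
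$$\chi_n(z)=\frac{\bar\beta_n-\bar\rho_nz^2/(z^2+\varepsilon)}{2\sqrt{z^2+\varepsilon}}.$$
Here $\bar\beta_n=1+2\sum_k(n-k)\beta_{n,k}$ tends to $\frac{1+\beta}{1-\beta}$, and $\bar\rho_n$ is defined likewise and tends to $\frac{1+\rho}{1-\rho}$. Since $\rho>\beta$, there are constants $n_0,z_0,c_0>0$ such that $\chi_n(z_0\sigma)\le-c_0/\sigma$ for all $n\ge n_0$.

Assume $h\ge2\sigma/c_0$ and that $h$ is small, so that $z_0\sigma<1/2$. While $G_1\ge z_0\sigma$ and $\theta_2\ge1$, we have $G_2\ge1$ and $|\dot\theta_2|\le2$. Also $w_1=\phi_1+\omega\phi_2\ge1$, and
$$\dot G_1=-w_1\big(1+h\chi_n(G_1)\big)+O(h).$$
For $Z>5$, the boundary $\theta_2=1$ cannot be reached by time 2. While $G_1\ge1/2$ the speed is bounded, so $G_1$ cannot reach $z_0\sigma$ before step $n_0$. After that step, $\dot G_1\ge1-O(h)>0$ whenever $G_1=z_0\sigma$. Hence $G_1\ge z_0\sigma>0$ on $[0,2]$.

At step $\lfloor2/h\rfloor$, the two values of $G_1$ differ by at least $1/2$. The two trajectories are therefore at distance at least $1/(2(1+\omega))$. ∎
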